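\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bph}{\boldsymbol{\varphi}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\cT}{\bar{\boldsymbol{\Theta}}}

\begin{document}

\begin{titlepage}
\begin{center}
\vspace*{1cm}
{\Large\textbf{Short proofs for the mixture autoregressive model based on Gaussian and Student's \textit{t}-distributions}}

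\vspace{1cm}
Claude. Autonomous unpublished manuscript
\vspace{2cm}
\end{center}

\begin{abstract}
\noindent We give short, self-contained proofs of both theorems of Virolainen (2020) on the G-StMAR model. The first gives the stationary distribution and ergodicity of the process, and the second gives strong consistency and asymptotic normality of the maximum likelihood estimator. The assumptions and conclusions are unchanged. The main simplification concerns identification. Ergodicity shows that the conditional density determines the joint density of $p+1$ consecutive observations. That density is a mixture with constant weights, and every parameter can be read off from it. The only limit theorem for dependent data that we need is Birkhoff's ergodic theorem.
\end{abstract}
\end{titlepage}

\section{Introduction}
\citet{V20} introduced the G-StMAR model, a mixture autoregression in which some regimes are Gaussian and the others follow Student's $t$-distributions. It contains the Gaussian model of \citet{KMS15}, whose first order version goes back to \citet{G01}, and the Student's $t$ model of \citet{MPS18}. Its theory consists of two theorems, one on stationarity and ergodicity and one on the maximum likelihood (ML) estimator.

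Most of the work in the existing proofs goes into strong consistency. There, the conditional density is treated as a mixture whose weights, means, and variances vary with the past. An integrable bound for the log-likelihood is built from separate upper and lower estimates for each type of regime. For identification, the past is held fixed and a result of \citet{HMG06} is applied. This matches the regimes only up to permutations that may depend on the past, so two further arguments, taken from \citet{KMS15} and \citet{MPS18}, are needed to recover the parameters. Ergodicity is deferred to \citet{KMS15} and the theory in \citet{MT09}. The multivariate extension in \citet{V21} handles identification in the same way, and we know of no simpler treatment.

In this paper, we derive both theorems from the fact that the conditional density is a ratio $f_{p+1}/f_p$ of two mixtures with \emph{constant} weights. The earlier papers use this ratio to find the stationary distribution. We also use it to bound the log-likelihood, which then takes one inequality, and to identify the parameters. Two parameter values with the same conditional density define the same ergodic chain, so they have the same stationary density $f_p$ and therefore the same $f_{p+1}$. The weights, means, covariance matrices, and tails of the components of $f_{p+1}$ display all the parameters. No permutation depending on the past arises, and the two recovery arguments are not needed at all. Identification through the law of consecutive observations is a familiar idea for hidden Markov models \citep[e.g.,][]{L92}.

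Two known facts enter the argument, and we prove each in a few lines instead of citing it. The first is convergence of a Markov chain that has a positive transition density and a stationary distribution. This is a form of the theorem of \citet{D48}; see \citet{AG11}, \citet{KS14}, and \citet{F26} for modern treatments of more general results. We use a telescoping sum of squares, a standard device for martingales and for Markov operators on $L^2$ \citep[cf.][]{F69}. The second fact is linear independence of Gaussian and $t$ densities \citep[see][]{HMG06}. We reduce to one dimension, in the spirit of \citet{YS68}, and find a dominant term, as in \citet{T63}. For the $t$ densities, dominance is immediate near a complex singularity. Analytic continuation has been used for identifiability by \citet{K83} and by \citet{FMR24}, in the latter case for laws with entire characteristic functions, which excludes the $t$-distribution. The last step to consistency is the covering argument of \citet{W49}.

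Section \ref{sec:models} defines the model and states the first theorem. Section \ref{sec:estim} states the second, and Section \ref{sec:concl} concludes. Appendix \ref{app:dist} establishes the required properties of the two distributions, and Appendix \ref{app:proofs} proves the theorems.

Our notation is close to that of \citet{V20}. Vectors are columns, $\mathbf{1}_d$ is a vector of $d$ ones, and $|\cdot|$ is the Euclidean norm. The symbols $n_d(\cdot;\bmu,\bG)$ and $t_d(\cdot;\bmu,\bG,\nu)$ stand for the Gaussian and $t$ densities on $\R^d$ with mean $\bmu$, positive definite covariance matrix $\bG$, and $\nu>2$ degrees of freedom. We write $\pi(u)=\int u\,\mathrm{d}\pi$, use $\|\cdot\|$ for the total variation norm, and use $\nabla$ and $\nabla^2$ for the gradient and Hessian in the parameter.

\section{Models}\label{sec:models}
We describe the components first and then their mixture.

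\subsection{Linear Gaussian and Student's \textit{t} autoregressions}
Fix an order $p\geq1$ and $M=M_1+M_2\geq1$ components, where either $M_1$ or $M_2$ may be zero. Component $m$ has the parameter $\bvt_m=(\varphi_{m,0},\bph_m,\sigma_m^2)$, where $\varphi_{m,0}\in\R$, $\sigma_m^2>0$, and $\bph_m\in\R^p$ satisfies $1-\sum_{i=1}^p\varphi_{m,i}z^i\neq0$ for $|z|\leq1$. Components with $m>M_1$ also have a parameter $\nu_m>2$.

Take the stationary Gaussian autoregression with intercept $\varphi_{m,0}$, coefficients $\bph_m$, and error variance $\sigma_m^2$. Let $\mu_m$ be its mean and $\bG_{m,d}$ the covariance matrix of $d$ consecutive observations. This matrix is Toeplitz, positive definite, and smooth in $\bvt_m$, and \citep[e.g.,][Section 2.1]{Lu05}
\begin{equation}\label{eq:yw}
\mu_m=\frac{\varphi_{m,0}}{1-\bph_m'\mathbf{1}_p},\qquad
\bG_{m,p+1}=\begin{bmatrix}\sigma_m^2+\bph_m'\bG_{m,p}\bph_m & \bph_m'\bG_{m,p}\\ \bG_{m,p}\bph_m & \bG_{m,p}\end{bmatrix}.
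\end{equation}
For $d=p,p+1$, put
\begin{equation}
g_{m,d}(\bx)=\begin{cases} n_d(\bx;\mu_m\mathbf{1}_d,\bG_{m,d}), & m\leq M_1,\\ t_d(\bx;\mu_m\mathbf{1}_d,\bG_{m,d},\nu_m), & m>M_1,\end{cases}
\end{equation}
and $q_{m,d}(\bx)=(\bx-\mu_m\mathbf{1}_d)'\bG_{m,d}^{-1}(\bx-\mu_m\mathbf{1}_d)$. Given the vector $\by$ of the $p$ latest observations, component $m$ draws the next one from the density
\begin{equation}
g_m(y\mid\by)=\begin{cases} n_1(y;\,\varphi_{m,0}+\bph_m'\by,\,\sigma_m^2), & m\leq M_1,\\[1ex]
t_1\Bigl(y;\,\varphi_{m,0}+\bph_m'\by,\,\dfrac{\nu_m-2+q_{m,p}(\by)}{\nu_m-2+p}\sigma_m^2,\,\nu_m+p\Bigr), & m>M_1.\end{cases}
\end{equation}
Two standard facts are checked in Appendix \ref{app:dist}. Integrating either the first or the last coordinate out of $g_{m,p+1}$ gives $g_{m,p}$, and
\begin{equation}\label{eq:factor}
g_{m,p+1}(y,\by)=g_{m,p}(\by)\,g_m(y\mid\by).
\end{equation}

\subsection{Gaussian and Student's \textit{t} mixture autoregressive model}
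Let $\alpha_1,\dots,\alpha_M$ be positive with sum one. The parameter vector is
\[
\bth=(\bvt_1,\dots,\bvt_M,\alpha_1,\dots,\alpha_{M-1},\nu_{M_1+1},\dots,\nu_M),
\]
and $\bT$ is the set of values allowed above. Write $\by_t=(y_t,\dots,y_{t-p+1})$ and
\begin{equation}
f_d(\bx;\bth)=\sum_{m=1}^M\alpha_m g_{m,d}(\bx),\qquad d=p,p+1.
\end{equation}
The process $y_t$ is a G-StMAR process if its density given the whole past is
\begin{equation}\label{eq:model}
f(y_t\mid\by_{t-1};\bth)=\sum_{m=1}^M\alpha_{m,t}\,g_m(y_t\mid\by_{t-1}),\qquad
\alpha_{m,t}=\frac{\alpha_m g_{m,p}(\by_{t-1})}{f_p(\by_{t-1};\bth)}.
\end{equation}
By \eqref{eq:factor}, this says that
\begin{equation}\label{eq:ratio}
f(y\mid\by;\bth)=\frac{f_{p+1}(y,\by;\bth)}{f_p(\by;\bth)},
\end{equation}
which is the only form of the model used in the proofs. Let $P^t(\bx,\cdot)$ denote the distribution of $\by_t$ given $\by_0=\bx$. The following is Theorem 1 of \citet{V20}, with ergodicity understood, as there, in the sense of \citet[Ch.~13]{MT09}.

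\begin{theorem}\label{thm:erg}
For every $\bth\in\bT$, the vectors $\by_t$ defined by \eqref{eq:model} form a Markov chain on $\R^p$, and the distribution $\pi$ with density $f_p(\cdot;\bth)$ is stationary for it. The chain is ergodic:
\begin{equation}\label{eq:tv}
\lim_{t\to\infty}\|P^t(\bx,\cdot)-\pi\|=0\quad\text{for every }\bx\in\R^p.
\end{equation}
\end{theorem}
The proof also shows that, in the stationary process, $(y_t,\by_{t-1})$ has density $f_{p+1}$ and shift-invariant events have probability zero or one. Thus $y_t$ has finite variance, and by Birkhoff's theorem the time average of any integrable function of $(y_t,\by_{t-1})$ converges almost surely to its expectation.

\section{Estimation}\label{sec:estim}
For observations $y_{-p+1},\dots,y_T$, the scaled conditional log-likelihood is $L_T^{(c)}(\bth)=T^{-1}\sum_{t=1}^Tl_t(\bth)$, where by \eqref{eq:ratio}
\begin{equation}\label{eq:lt}
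l_t(\bth)=\log f_{p+1}(y_t,\by_{t-1};\bth)-\log f_p(\by_{t-1};\bth).
\end{equation}
This is a smooth function of $\bth$. Relabelled and duplicated components are excluded by the condition
\begin{equation}\label{eq:ident}
\begin{gathered}
\alpha_1>\dots>\alpha_{M_1},\qquad \alpha_{M_1+1}>\dots>\alpha_M,\\
\text{the $\bvt_m$, $m\leq M_1$, are distinct, and the $(\bvt_m,\nu_m)$, $m>M_1$, are distinct.}
\end{gathered}
\end{equation}

\begin{assumption}\label{as:param}
The set $\cT\subset\bT$ is compact, all its points satisfy \eqref{eq:ident}, and its interior contains the true value $\bth_0$.
\end{assumption}
The ML estimator $\hat\bth_T$ is any measurable maximizer of $L_T^{(c)}$ over $\cT$; one exists by continuity and compactness. Put $\mathcal{I}=\E[\nabla l_t(\bth_0)\nabla l_t(\bth_0)']$ and $\mathcal{J}=\E[\nabla^2l_t(\bth_0)]$. The following is Theorem 2 of \citet{V20}.

\begin{theorem}\label{thm:mle}
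Let $y_t$ be the stationary G-StMAR process with parameter $\bth_0$. Under Assumption \ref{as:param}, $\hat\bth_T\to\bth_0$ almost surely. If in addition
\begin{enumerate}[label=(\roman*),nosep]
\item $\mathcal{I}$ is finite and positive definite and $T^{1/2}\nabla L_T^{(c)}(\bth_0)\overset{d}{\to}N(0,\mathcal{I})$,
\item $\mathcal{J}=-\mathcal{I}$, and
\item $\E[\sup_{\bth\in\cT_0}|\nabla^2l_t(\bth)|]<\infty$ for a compact convex neighbourhood $\cT_0$ of $\bth_0$ lying in the interior of $\cT$,
\end{enumerate}
then $T^{1/2}(\hat\bth_T-\bth_0)\overset{d}{\to}N(0,-\mathcal{J}^{-1})$.
\end{theorem}
Conditions (i)--(iii) are those of the original theorem, and they play no part in consistency. The choices $M_2=0$ and $M_1=0$ give the corresponding statements for the models of \citet{KMS15} and \citet{MPS18}.

\section{Conclusions}\label{sec:concl}
We proved both theorems on the G-StMAR model from the ratio \eqref{eq:ratio}. Equality of the two $p$-dimensional marginals of its numerator gives stationarity, and its positivity gives ergodicity. Ergodicity then recovers the denominator from the ratio, which turns identification into a comparison of two ordinary finite mixtures. The time varying mixing weights and conditional variances never have to be bounded or matched.

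\begin{appendices}

\section{Properties of multivariate Gaussian and Student's \textit{t}-distributions}\label{app:dist}
With $q=(\bx-\bmu)'\bG^{-1}(\bx-\bmu)$, the two densities are
\begin{equation}\label{eq:dens}
n_d=\frac{e^{-q/2}}{\sqrt{(2\pi)^d\det\bG}},\qquad
t_d=\frac{\Gamma(\frac{d+\nu}{2})}{\Gamma(\frac{\nu}{2})\sqrt{\pi^d(\nu-2)^d\det\bG}}\Bigl(1+\frac{q}{\nu-2}\Bigr)^{-(d+\nu)/2}.
\end{equation}
In both families, a subvector has a distribution of the same type, with the same $\nu$ and the corresponding blocks of $\bmu$ and $\bG$. As $\bG_{m,p+1}$ is Toeplitz, removing the first or the last coordinate therefore turns $g_{m,p+1}$ into $g_{m,p}$. Block inversion in \eqref{eq:yw} gives
\[
q_{m,p+1}(y,\by)=q_{m,p}(\by)+(y-\varphi_{m,0}-\bph_m'\by)^2/\sigma_m^2 .
\]
Substitution in \eqref{eq:dens} shows that, as a function of $y$, $g_{m,p+1}(y,\by)$ is proportional to $g_m(y\mid\by)$. Integration over $y$ identifies the factor as $g_{m,p}(\by)$, which proves \eqref{eq:factor}.

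\begin{lemma}\label{lem:indep}
Distinct densities $g_1,\dots,g_k$ on $\R^d$, each Gaussian or Student's $t$, are linearly independent.
\end{lemma}

\noindent\textbf{Proof.} Suppose $\sum_jc_jg_j=0$ is a nontrivial relation, and discard the terms with $c_j=0$. The functions $g_j/g_j(\mathbf{0})$ are distinct, since proportional densities are equal. They are also real analytic, so any two agree only on a null set. Choose $\bv\neq\mathbf{0}$ at which their values all differ. Then $h_j(s)=g_j(s\bv)/g_j(\mathbf{0})$ are distinct functions of $s\in\R$, and
\begin{equation}\label{eq:rel}
\sum_jc_jg_j(\mathbf{0})\,h_j(s)=0.
\end{equation}
A positive quadratic has two conjugate nonreal roots, so by \eqref{eq:dens} the Gaussian and the $t$ terms have the respective forms
\[
h_j(s)=e^{b_js-a_js^2}\qquad\text{and}\qquad h_j(s)=(1-s/z_j)^{-a_j}(1-s/\bar z_j)^{-a_j},
\]
with $a_j>0$, $b_j\in\R$, $\operatorname{Im}z_j>0$, and principal powers. We find an index $i$ and a limit in which $h_j/h_i\to0$ for all $j\neq i$. Division of \eqref{eq:rel} by $h_i$ then gives the contradiction $c_i=0$.

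If all terms are Gaussian, take the smallest $a_i$, break ties by the largest $b_i$, and let $s\to+\infty$.

Otherwise, let $z$ be one of the $z_j$ of least modulus. Every $h_j$ is holomorphic in the disc $|s|<|z|$, so \eqref{eq:rel} holds there by the identity theorem. Let $s=rz$ with $r\uparrow1$. For the $t$ terms with $z_j=z$, the modulus $|h_j(rz)|$ is asymptotic to a positive multiple of $(1-r)^{-a_j}$, and these exponents differ because the $h_j$ do. All other terms stay bounded. Take the term with $z_i=z$ and the largest $a_i$. $\blacksquare$

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:erg}}
The density \eqref{eq:ratio} involves only the last $p$ observations, so $\by_t$ is a time homogeneous Markov chain. If $\by_0$ has density $f_p$, then $(y_1,\by_0)$ has density $f_{p+1}$, and removing the last coordinate shows that $\by_1$ has density $f_p$. Hence $\pi$ is stationary. From now on, let $\by_0\sim\pi$.

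Each $P^p(\bx,\cdot)$ has a positive density, namely a product of $p$ ratios \eqref{eq:ratio}. Thus $(\by_0,\by_p)$ has a positive density on $\R^{2p}$. For $u\in L^1(\pi)$, define
\[
Ku(\by)=\E[u(\by_0)\mid\by_p=\by].
\]
This operator preserves $\pi(u)$ and increases neither the $L^1(\pi)$ norm nor the $L^\infty(\pi)$ norm. It advances densities with respect to $\pi$ by $p$ steps, because $\int u(\bx)P^p(\bx,B)\,\pi(\mathrm{d}\bx)=\E[u(\by_0)1_B(\by_p)]=\int_BKu\,\mathrm{d}\pi$ for Borel sets $B$.

Let $u$ be bounded and put $u_n=K^nu$. Conditional expectation is an orthogonal projection, so
\[
\E\sum_{n\geq0}\bigl(u_n(\by_0)-u_{n+1}(\by_p)\bigr)^2=\sum_{n\geq0}\bigl(\pi(u_n^2)-\pi(u_{n+1}^2)\bigr)\leq\pi(u^2)<\infty.
\]
By positivity of the joint density, $u_n(\bx)-u_{n+1}(\by)\to0$ for Lebesgue almost every $(\bx,\by)$. Integrate over $\bx$ with respect to $\pi$. By Fubini's theorem and bounded convergence, $K^nu\to\pi(u)$ almost everywhere and in $L^1(\pi)$. The $L^1(\pi)$ convergence extends to every $u\in L^1(\pi)$, as bounded functions are dense and $K$ is a contraction. Taking for $u$ the density of $P^p(\bx,\cdot)$ with respect to $\pi$, we get
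\[
\|P^{(n+1)p}(\bx,\cdot)-\pi\|=\pi(|K^nu-1|)\to0\quad\text{for every }\bx.
\]
Since $\|P^t(\bx,\cdot)-\pi\|$ is nonincreasing in $t$, \eqref{eq:tv} follows.

Finally, let $A$ be a shift-invariant event and $h(\bx)$ its probability for the chain started at $\bx$. Then $h=P^th\to\pi(h)$ by \eqref{eq:tv}, so $h$ is the constant $\Pr(A)$. Hence $\Pr(A\mid\by_0,\dots,\by_t)=h(\by_t)=\Pr(A)$ for all $t$. Thus $A$ is independent of the whole path, and so of itself, which gives $\Pr(A)\in\{0,1\}$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:mle}}
We first show that
\begin{enumerate}[label=(\alph*)]
\item $\E[\sup_{\bth\in\cT}|l_t(\bth)|]<\infty$, and
\item $\E[l_t(\bth)]<\E[l_t(\bth_0)]$ for every $\bth\in\cT$ other than $\bth_0$.
\end{enumerate}

\textbf{Proof of (a).} Take logarithms in \eqref{eq:dens} and use $0\leq\log(1+r)\leq r$ for $r\geq0$. As $\cT$ is compact, there is a constant $C$ such that
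\[
|\log g_{m,d}(\bx)|\leq C(1+|\bx|^2)\quad\text{for all $\bx$, all $m$, $d=p,p+1$, and $\bth\in\cT$.}
\]
The average $f_d$ lies between the least and the greatest of the $g_{m,d}$, so $|\log f_d|$ obeys the same bound. Now (a) follows from \eqref{eq:lt} and $\E[y_t^2]<\infty$.

\medskip
\textbf{Proof of (b).} The ratio $R=f(y_t\mid\by_{t-1};\bth)/f(y_t\mid\by_{t-1};\bth_0)$ has expectation one, so
\[
\E[l_t(\bth_0)]-\E[l_t(\bth)]=\E[R-1-\log R]\geq0.
\]
Suppose equality holds. Then $R=1$ almost surely. The two conditional densities are continuous and $(y_t,\by_{t-1})$ has a positive density, so they agree everywhere. Thus $\bth$ and $\bth_0$ give the same transition probabilities, and hence the same limit in \eqref{eq:tv}. That is, $f_p(\cdot;\bth)=f_p(\cdot;\bth_0)$. Multiplying by the common conditional density \eqref{eq:ratio} yields
\begin{equation}\label{eq:same}
f_{p+1}(\cdot;\bth)=f_{p+1}(\cdot;\bth_0).
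\end{equation}

A component $g_{m,p+1}$ determines its own parameters. Its rate of decay gives its type and, for a $t$ density, $\nu_m$. Its covariance matrix gives $\bph_m$ and $\sigma_m^2$ by \eqref{eq:yw}, and its mean then gives $\varphi_{m,0}$. By \eqref{eq:ident}, each side of \eqref{eq:same} is therefore a combination of $M$ distinct densities with positive weights. By Lemma \ref{lem:indep}, the two sides have the same components with the same weights. The ordering of the weights within each type fixes the labels, so $\bth=\bth_0$.

\medskip
\textbf{Strong consistency.} By (a), (b), continuity, and dominated convergence, every point of $\cT$ other than $\bth_0$ has a relatively open neighbourhood $U\subset\cT$ with $\E[\sup_Ul_t]<\E[l_t(\bth_0)]$. By Birkhoff's theorem, almost surely for all large $T$,
\[
\sup_UL_T^{(c)}\leq\frac1T\sum_{t=1}^T\sup_Ul_t<L_T^{(c)}(\bth_0),
\]
and so $\hat\bth_T\notin U$. For each $n$, finitely many such sets $U$ cover the compact set $\{\bth\in\cT:|\bth-\bth_0|\geq1/n\}$. Hence $\hat\bth_T\to\bth_0$ almost surely.

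\medskip
\textbf{Asymptotic normality.} This is the usual expansion of the score. Almost surely, $\hat\bth_T\in\cT_0$ for all large $T$. It is then an interior maximizer, so
\[
0=\nabla L_T^{(c)}(\bth_0)+H_T(\hat\bth_T-\bth_0),\qquad H_T=\int_0^1\nabla^2L_T^{(c)}\bigl(\bth_0+r(\hat\bth_T-\bth_0)\bigr)\,\mathrm{d}r.
\]
For each small $\delta>0$, consistency, (iii), and Birkhoff's theorem give
\[
\limsup_{T\to\infty}|H_T-\mathcal{J}|\leq\E\Bigl[\sup_{|\bth-\bth_0|\leq\delta}|\nabla^2l_t(\bth)-\nabla^2l_t(\bth_0)|\Bigr]\quad\text{almost surely.}
\]
The right side tends to zero with $\delta$ by (iii) and dominated convergence. Thus $H_T\to\mathcal{J}$ almost surely, and $\mathcal{J}$ is invertible by (i) and (ii). By (i) and Slutsky's lemma, $T^{1/2}(\hat\bth_T-\bth_0)\overset{d}{\to}N(0,\mathcal{J}^{-1}\mathcal{I}\mathcal{J}^{-1})$, and this covariance matrix equals $-\mathcal{J}^{-1}$ by (ii). $\blacksquare$

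\end{appendices}
\end{document}
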